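# Matching Boolean Formulae with Polynomials: Degree versus Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to find a polynomial classifier that makes no more errors on $m$ training examples in $\{0,1\}^n$ than the best disjunctive normal form (DNF) of fixed width $d$. Kowalczyk, Smola and Williamson state that degree $d$ and polynomial time suffice. We show that degree $d$ requires time $2^{\Omega(m)}$ under the Exponential Time Hypothesis (ETH). On the other hand, for every fixed integer $j\ge1$, degree $jd$ can be achieved in time $n^{O(m^{1/j})}$, with no excess error and no assumption on the data. The exponent $1/j$ is optimal under a subexponential hardness hypothesis for random $k$-SAT. Between multiples of $d$ the exponent does not simply interpolate: under ETH it is still 1 at degree $d+1$, for every $d\ge2$.

## 1 Introduction

Finding the logical formula with the fewest training errors is a hard combinatorial problem. Kernel machines suggest a way around it: search a larger class of polynomials, and ask only for a classifier as good as the best formula. Theorem 6 of Kowalczyk, Smola and Williamson [15] asserts that polynomials of degree $d$ achieve this in polynomial time, both for decision trees of depth $d$ and for DNF of width $d$.

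We determine how much of this assertion can be retained. It is correct for trees. For DNF it fails for every $d$ unless P = NP. The natural repair is to allow a larger degree $D$. Our main result is that, when $d$ divides $D$, the logarithm of the running time scales as $m^{d/D}$, up to a factor $\log n$. The algorithm is unconditional. Optimality of the exponent assumes that random $k$-SAT formulae are subexponentially hard to refute.

Earlier algorithms for noisy disjunctions lose either a factor polynomial in $n$ [2] or an additive term [13, 8], and the latter use polynomials whose degree is a power of $n$. For constant degree and no excess error, we know of no earlier bound essentially better than exhaustive search. On the negative side, it is NP-hard to compete with disjunctions using halfspaces [10], which already rules out the case $d=1$ of the assertion. It is also NP-hard to compete with halfspaces on real inputs using constant degree [4]. These results do not determine how the running time depends on the degree.

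Section 2 fixes the problem and settles the case of bounded-depth trees. Section 3 presents the algorithm, which also handles decision lists and trees of unbounded depth. Section 4 proves the lower bounds, and Section 5 collects the results and the cases left open. All statements concern training error.

## 2 Formulae, Lists and Polynomials

Let $\mathbf B=\{0,1\}$ and $n\ge2$. A training set consists of $m$ examples $(\mathbf x_i,y_i)\in\mathbf B^n\times\{\pm1\}$, with repetitions allowed. The number of classification errors of a real function $f$ is
$$\mathrm{err}(f):=\#\{i \mid y_if(\mathbf x_i)\le0\}.$$

A *term of width $d$* is a product of at most $d$ literals $x_i$ or $1-x_i$. The empty product is 1. We use three classes, following [15]:

- $\mathrm{Pol}^d$ consists of the polynomials of degree at most $d$.
- $\mathrm{DNF}^d$ consists of the disjunctions of any number of terms of width $d$, with TRUE read as $+1$ and FALSE as $-1$.
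- $\mathrm{DT}^d$ consists of the $\pm1$ combinations of such terms in which exactly one term equals 1 at each example.

**The problem** For constants $D\ge d\ge1$, the problem $\mathrm{FIT}(d,D)$ asks for $h\in\mathrm{Pol}^D$ with
$$\mathrm{err}(h)\le \mathrm{opt}_d:=\min_{f\in\mathrm{DNF}^d}\mathrm{err}(f).$$
Its *exponent* $\theta(d,D)$ is the infimum of all $\gamma>0$ for which it can be solved in deterministic time $n^{O(m^\gamma)}$. Testing every subset of the examples for separability by linear programming takes time $2^m\,\mathrm{poly}(m,n)$. Hence $\theta(d,D)\le1$.

The argument in [15] invokes the algorithm of [3]. That algorithm competes with classifiers of a fixed normalized margin, whereas the margin of a DNF in feature space may tend to zero as $n$ grows. For trees the conclusion can be recovered by the $L_1$ regression argument of [13].

**Lemma 1 (Trees of bounded depth)** *In time polynomial in $m$ and $n$ one can find $h\in\mathrm{Pol}^d$, as a kernel expansion, with $\mathrm{err}(h)\le\mathrm{err}(f)$ for all $f\in\mathrm{DT}^d$.*

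**Proof** The Gram matrix of the kernel $\sum_{j\le d}\binom{\langle\mathbf x,\mathbf x'\rangle}{j}$ has as its column space the restrictions of $\mathrm{Pol}^d$ to the examples. A linear program therefore finds $p\in\mathrm{Pol}^d$ minimizing $\sum_i|p(\mathbf x_i)-y_i|$. Since $f$ takes values $\pm1$ on the examples, the minimum is at most $2\,\mathrm{err}(f)$. For $c$ uniform in $[-1,1]$, the polynomial $p-c$ errs on example $i$ with probability at most $|p(\mathbf x_i)-y_i|/2$. The best threshold $c$ gives $h$. ■

**Nested lists** Let $\mathcal L_0^d$ consist of the constants $\pm1$. A function $f\in\mathcal L_r^d$ is given by a sequence $(t_1,g_1),\dots,(t_q,g_q)$, where the $t_i$ are terms of width $d$, $t_q=1$, and $g_i\in\mathcal L_{r-1}^d$. Its value is $g_i(\mathbf x)$ for the first $i$ with $t_i(\mathbf x)=1$.

Thus $\mathcal L_1^d$ is the class of decision lists of width $d$, and it contains $\mathrm{DNF}^d$. An ordinary decision tree with at most $s$ leaves belongs to $\mathcal L^1_{\lfloor\log_2s\rfloor}$, whatever its depth [9, 5]. To see this, always descend into the larger subtree. Each subtree left behind has at most $s/2$ leaves.

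A *rule* is a pair $(t,c)$ of a term and a sign. If every example satisfies some term in a list of rules $(t_i,c_i)$, then
$$h=\sum_i2^{-i}c_it_i \tag{1}$$
classifies each example according to the first rule it satisfies. It is therefore enough to construct lists of rules.

## 3 Trading Degree for Time

For a subset $S$ of the examples and a term $t$, let $S_t$ be the examples in $S$ with $t=1$. If $S_t$ is small, we fit it separately, whether or not $t$ occurs in the best formula. This costs degree, but the problem shrinks substantially. If every nonempty $S_t$ is large, we guess the next term of the best formula. This costs time, but it cannot happen often.

The recursion is related to those used for noise-free learning of trees [9] and DNF [6]. Here the size of a term is measured by the number of examples it covers, and the labels are arbitrary.

We write $t\cdot A$ for the list $A$ with all its terms multiplied by $t$.

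---

**Algorithm 1** $\mathrm{Fit}(S,j,r)$

---

Given: integers $d,b\ge1$ and $j,r\ge0$, and a set $S$ of at most $b^j$ examples. All terms $t$ below have width $d$.

1. **If** $S$ is empty, return the empty list.
2. **If** $j=0$ or $r=0$, return the rule $(1,c)$, where $c$ is a majority label of $S$.
3. **If** some $t$ has $0<|S_t|\le b^{j-1}$, pick one such $t$. Return $t\cdot\mathrm{Fit}(S_t,j-1,r)$ followed by $\mathrm{Fit}(S\setminus S_t,j,r)$.
4. **Otherwise**, for every $t$ with $S_t\ne\emptyset$, form $t\cdot\mathrm{Fit}(S_t,j,r-1)$ followed by $\mathrm{Fit}(S\setminus S_t,j,r)$. Return the list with the fewest errors on $S$.

---

**Theorem 2** *Let $d,j,r\ge1$. For every training set one can find, in time $m^{O(1)}n^{O(d(j+r)m^{1/j})}$, a polynomial $h$ of degree at most $(j+r-1)d$ such that*
$$\mathrm{err}(h)\le\mathrm{err}(f)\quad\text{for every } f\in\mathcal L_r^d .$$

**Proof** Run Algorithm 1 on all examples with $b=\lceil m^{1/j}\rceil$, and apply (1). Each recursive call preserves the condition $|S|\le b^j$ and decreases $j+r+|S|$. We use induction on this quantity.

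*Degree.* The returned list has at most $|S|$ rules and covers $S$. Its terms have width 0 in step 2. In steps 3 and 4, multiplication by $t$ accompanies a decrease of $j+r$ by one. The width is therefore at most $(j+r-1)d$.

*Errors.* We claim that the list makes no more errors on $S$ than any $f\in\mathcal L_r^d$. In step 2, either $S$ is a single example or $f$ is constant, so the claim holds.

In steps 3 and 4, the first part of the list decides exactly the examples in $S_t$. The errors of the two parts therefore add. In step 3, apply the induction hypothesis to $f$ on both parts.

In step 4, let $(t,g)$ be the first pair of $f$ with $S_t\neq\emptyset$. No earlier term of $f$ is satisfied anywhere on $S$, so $f$ agrees with $g\in\mathcal L_{r-1}^d$ on $S_t$. Apply the induction hypothesis to $g$ on $S_t$ and to $f$ on $S\setminus S_t$. The list formed for this $t$ satisfies the claim, and hence so does the returned list.

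*Time.* Let $\tau\le(2n+1)^d$ be the number of terms. Assign to a call the potential
$$\phi=\frac{|S|}{b^{j-1}}+(j+r-2)b\ \le\ (j+r-1)b$$
if $j,r\ge1$, and $\phi=0$ otherwise. We show that it generates at most $(j+r)|S|\tau^\phi$ calls on nonempty sets, counting itself. This is clear for steps 1 and 2.

In steps 3 and 4, the call on $S_t$ has potential at most $(j+r-2)b$. Thus both calls in step 3 have potential at most $\phi$. In step 4 we have $|S|\ge|S_t|>b^{j-1}$, so both calls have potential at most $\phi-1$, and there are at most $\tau$ pairs of calls. For any one pair,
$$(j+r-1)|S_t|+(j+r)|S\setminus S_t|\le (j+r)|S|-1.$$
In either step the total is at most $1+((j+r)|S|-1)\tau^\phi$, as required. Each call takes time $\tau\,\mathrm{poly}(m,n)$ outside its recursive calls, and $b\le2m^{1/j}$. ■

**Corollary 3** *For all $D\ge d$ we have $\theta(d,D)\le1/\lfloor D/d\rfloor$. Moreover, for $s\ge2$ and $j\ge1$, the training error of the best decision tree with at most $s$ leaves can be matched with degree $\lfloor\log_2s\rfloor+j-1$ in time $m^{O(1)}n^{O((j+\log s)m^{1/j})}$.*

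Note that $j$ need not be constant. Taking $j=\lceil\log m/\log\log m\rceil$ matches the best DNF with degree $O(d\log m/\log\log m)$ in quasi-polynomial time. Note also that $\mathrm{err}(h)$ is a lower bound on the error of every formula in the class, the kind of bound sought in [15].

## 4 Lower Bounds on the Running Time

**Multiples of the width** A random $k$-CNF formula on $N$ variables has independent clauses, each a uniformly chosen ordered tuple of $k$ literals on distinct variables. A randomized algorithm *refutes* such formulae if, for all large $N$:

- it accepts every satisfiable formula with probability at least $2/3$;
- it rejects a random formula with probability at least $2/3$.

**Hypothesis R:** For all $a>1$ and $0<\delta<1$ there is a $k$ such that random $k$-CNF formulae with $\lceil N^a\rceil$ clauses cannot be refuted in time $\exp(O(N^{1-\delta}))$.

This is the subexponential form of the assumption in [7]. The refutation algorithm of [20] takes time $\exp(\tilde O(N^{1-2(a-1)/(k-2)}))$, and this exponent is optimal for the sum-of-squares hierarchy [14]. Hypothesis R asks only that the best possible exponent tend to 1 as $k$ grows.

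The next reduction follows the method of [7], with an encoding chosen to preserve the exponent.

**Theorem 4** *Assume Hypothesis R. Let $D\ge d\ge1$ and $0<\gamma<d/D$. There is an $\epsilon>0$ such that no randomized algorithm running in time $n^{O(m^\gamma)}$ finds, on every training set with probability at least $3/4$, an $h\in\mathrm{Pol}^D$ with $\mathrm{err}(h)\le\mathrm{opt}_d+\epsilon m$. Consequently $\theta(d,D)\ge d/D$, and*
$$\theta(d,jd)=1/j\qquad\text{for all } d,j\ge1 .$$

**Proof** Choose $a>D/d$ and $\delta>0$ with $a\gamma<1-\delta$. Let $k$ be given by Hypothesis R, put $\epsilon=2^{-k-3}$, and suppose that such an algorithm exists.

Let $R=\lceil(2N)^{1/d}\rceil$, and name each of the $2N$ literals by a string of $d$ digits in base $R$. Encode a clause by writing each of its $kd$ digits as a unit vector of length $R$. Then $n=kdR$, and the event that a given position holds a given literal is a term of width $d$.

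Given a formula with $M=\lceil N^a\rceil$ clauses, label these clauses $+1$. Add $M$ fresh random clauses labelled $-1$, so that $m=2M$. Run the algorithm and accept if
$$\mathrm{err}(h)\le(1-2^{-k-1})M. \tag{2}$$
This takes time $\exp(O(N^{a\gamma}\log N))\le\exp(O(N^{1-\delta}))$.

Suppose the formula has a satisfying assignment. The function "some position holds a true literal" belongs to $\mathrm{DNF}^d$ and is correct on all positive examples. It is correct on each negative example independently with probability $2^{-k}$. With probability $1-o(1)$ we therefore have $\mathrm{opt}_d\le(1-3\cdot2^{-k-2})M$. Since $\epsilon m=2^{-k-2}M$, inequality (2) holds with probability at least $3/4-o(1)$.

Suppose instead that the formula is random. We may draw all $2M$ clauses first, and then choose a uniformly random set $I$ of $M$ indices to be positive. For $J=\{i\mid h(\mathbf x_i)>0\}$ we have
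$$\mathrm{err}(h)\ge M+|J|-2|J\cap I| .$$
Thus (2) requires $|J\cap I|\ge|J|/2+2^{-k-2}M$. For fixed $J$, Hoeffding's inequality for sampling without replacement bounds the probability of this by $\exp(-2\cdot4^{-k-2}M)$.

By Sauer's lemma there are at most $(2M+1)^v$ possible sets $J$, where $v=\dim\mathrm{Pol}^D=O(N^{D/d})$. Since $v\log M=o(M)$, with probability $1-o(1)$ no $h$ satisfies (2). This contradicts Hypothesis R. The final equality follows from Corollary 3. ■

**Degrees $d$ and $d+1$** For the two smallest degrees a worst-case assumption suffices. ETH states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $2^{cN}$. Part (ii) below shows that, under ETH, the rounding in Corollary 3 cannot be removed in general.

**Theorem 5**

*(i) For every $d\ge1$, $\mathrm{FIT}(d,d)$ is NP-hard. Under ETH there is a $c_d>0$ such that it cannot be solved in time $2^{c_dm}\,\mathrm{poly}(n)$.*

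*(ii) Assume ETH, and fix $d\ge2$, an integer $C\ge1$ and $0<\gamma<1$. No algorithm running in time $n^{O(m^\gamma)}$ always finds $h\in\mathrm{Pol}^{d+1}$ with $\mathrm{err}(h)\le C\cdot\mathrm{opt}_d$. In particular $\theta(d,d+1)=1$.*

Both parts use a gadget of constant size that forces a polynomial to spend degree $d$ on recognizing a single term. Consider points $\mathbf x$ made of blocks $\mathbf x_{u,l}\in\mathbf B^d$, for $u=1,\dots,s$ and $l=1,\dots,L$. Call $u$ *on* if at least one of its blocks equals $(1,\dots,1)$.

Let $\mathbf a_u$ be the point with ones in all blocks of $u$ and zeros elsewhere. For $d\ge2$, let $\nu_u$ be the following distribution with independent blocks. The blocks of $u$ are uniform on $\mathbf B^d$, and all other blocks are uniform on the two *idle* patterns $(1,0,\dots,0)$ and $(0,1,\dots,1)$.

**Lemma 6 (Rigidity)** *Fix $d,s\ge1$ and let $L$ be sufficiently large. Let $p$ be a polynomial that is positive whenever every $u$ is on, and negative whenever no $u$ is on.*

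*(a) If $\deg p\le d$, then $p(\mathbf a_u)>0$ for some $u$.*

*(b) If $d\ge2$ and $\deg p\le d+1$, then $\mathbf E_{\nu_u}p>0$ for some $u$.*

**Proof** We use symmetrization and compactness, in the manner of [17]. Let $D$ be the degree bound, and take $p$ multilinear.

Introduce a variable $\mu_{u,A}$ of weight $|A|$ for every $u$ and every nonempty $A\subseteq\{1,\dots,d\}$. Write $z_u$ for the variable with $A=\{1,\dots,d\}$. Each monomial of $p$ is a product of factors $\prod_{i\in A}x_{u,l,i}$ from distinct blocks. Replacing each factor by $\mu_{u,A}$ turns $p$ into a polynomial $P$ of weighted degree at most $D$. Such polynomials form a finite-dimensional space that does not depend on $L$. Let $\|P\|$ be the sum of the absolute values of the coefficients.

Suppose that the blocks are independent, and that those of $u$ have law $\pi_u$. Then
$$\mathbf E\,p=P(\mu),\qquad\text{where }\ \mu_{u,A}=\mathbf E_{\omega\sim\pi_u}\prod_{i\in A}\omega_i . \tag{3}$$
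The moments are affine coordinates for laws on $\mathbf B^d$. The set $K$ of possible vectors $\mu$ is therefore a product of $s$ full-dimensional simplices.

Let $\bar p$ be the average of $p$ over all permutations of the blocks within each $u$. Let $\hat\mu(\mathbf x)$ be the moments of the empirical laws of the blocks of $\mathbf x$. The average of a monomial depends only on its image in $P$, and is an expectation over at most $D$ blocks sampled without replacement. Sampling with replacement instead gives the value of that image at $\hat\mu(\mathbf x)$. A repetition has probability at most $D^2/L$, so
$$|\bar p(\mathbf x)-P(\hat\mu(\mathbf x))|\le D^2\|P\|/L. \tag{4}$$

Assume that there are counterexamples for arbitrarily large $L$. Since $P(0)=p(0)<0$, we may normalize $\|P\|=1$. Passing to a subsequence, $P$ converges to some $P_*\neq0$.

Every point of $K$ is within $O(1/L)$ of $\hat\mu(\mathbf x)$ for an $\mathbf x$ in which every $u$ is on. At such points $\bar p>0$, so (4) gives
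$$P_*\ge0\quad\text{on }K. \tag{5}$$
On the face of $K$ where all $z_u$ vanish, (3) gives $P<0$, and hence $P_*=0$. This face has nonempty interior in the subspace $z_1=\dots=z_s=0$. Therefore every monomial of $P_*$ contains some $z_u$.

In case (a) this means $P_*=\sum_uc_uz_u$. By (3), $c_u$ is the limit of $p(\mathbf a_u)\le0$. By (5), $c_u\ge0$. Thus $P_*=0$, a contradiction.

In case (b) it means $P_*=\sum_uz_uQ_u$, where each $Q_u$ is affine in the first moments $\mu_{v,\{i\}}$. Since $d\ge2$, no $z_v$ is a first moment. Under $\nu_u$ all first moments equal $1/2$, while $z_u=2^{-d}$ and $z_v=0$ for $v\ne u$. The assumption $\mathbf E_{\nu_u}p\le0$ and (5) therefore give $Q_u(\frac12,\dots,\frac12)=0$ for every $u$.

Consequently $P_*$ changes sign when all first moments are reflected about $1/2$ and the other moments are kept fixed. The uniform laws give an interior point of $K$ fixed by this reflection. By (5), $P_*$ vanishes in a neighbourhood of that point. Again $P_*=0$, a contradiction. ■

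**Proof of Theorem 5(i)** We reduce from vertex cover, extending the covering reductions used for linear classifiers [11]. Given a graph $(V,E)$, give each vertex $L$ blocks, with $L$ from Lemma 6 for $s=2$.

For every vertex $u$, include $\mathbf a_u$ with label $-1$. For every edge $uv$, consider the points that vanish outside the blocks of $u$ and $v$. Include those in which both vertices are on with label $+1$, and those in which neither is on with label $-1$. Each edge has its own copies of these examples. Both $m$ and $n$ are $O(|V|+|E|)$.

If $U$ is a vertex cover, the formula "some $u\in U$ is on" belongs to $\mathrm{DNF}^d$ and makes exactly $|U|$ errors.

Conversely, let $h\in\mathrm{Pol}^d$. Select every $u$ for which $\mathbf a_u$ is misclassified, and one endpoint of every edge that has a misclassified example. At most $\mathrm{err}(h)$ vertices are selected. By Lemma 6(a), they also cover every edge that has no misclassified example.

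A solution of $\mathrm{FIT}(d,d)$ thus yields a minimum vertex cover. That problem is NP-hard, and under ETH it requires time $2^{\Omega(|V|+|E|)}$ [12]. ■

For part (ii) we need two published results.

The first concerns *projection games*. A game consists of a bipartite graph with edge set $E$, disjoint alphabets $\Sigma_1,\Sigma_2$ for its two sides, and a map $\sigma_e:\Sigma_1\to\Sigma_2$ for each edge. A labelling $\ell$ satisfies the edge $e=(w,w')$ if $\sigma_e(\ell(w))=\ell(w')$. By [18], for every constant $\eta>0$, 3-SAT instances of size $N$ reduce in polynomial time to games of size $N^{1+o(1)}$ with alphabets of constant size. If the instance is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a fraction $\eta$.

The second is Bonami's inequality [19, Chapter 9]: a polynomial $Z$ of degree at most $d+1$ in independent uniform bits satisfies $\mathbf EZ^4\le9^{d+1}(\mathbf EZ^2)^2$. If $\mathbf EZ=0$ and $\mathbf EZ^2=1$, the Hölder and Cauchy–Schwarz inequalities give
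$$3^{-(d+1)}\le\mathbf E|Z|=2\,\mathbf E\max(Z,0)\le2\sqrt{\Pr[Z>0]}.$$
Hence every polynomial $q$ of degree at most $d+1$ in such bits satisfies
$$\Pr[q\ge\mathbf Eq]\ge\kappa:=9^{-(d+1)}/4. \tag{6}$$

**Proof of Theorem 5(ii)** Take the games above with $\eta<\frac12(\kappa/4C)^2$, and put $k=|\Sigma_1|+|\Sigma_2|$. Choose $L$ so that Lemma 6 holds for all $s\le k$.

*Variables.* An *item* is a pair $u=(w,\alpha)$ of a vertex and a possible label for it. Each item has $L$ blocks of $d$ bits. The first bit of block $l$ is shared by all items with the same label $\alpha$. The other $d-1$ bits are private to the item.

An item is *idle* if all its blocks are idle, that is, if each private bit is the complement of the shared bit of its block. An idle item is not on.

For a set $U$ of items with distinct labels, let $X_U$ be the set of points at which all items outside $U$ are idle. Its free coordinates are the shared bits and the private bits of $U$. All other coordinates are affine functions of these, so restriction to $X_U$ does not increase degree. We have $|X_U|\le2^{kLd}$, and every $X_{\{u\}}$ has the same size $g=2^{L(k+d-1)}$.

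*Examples.* For an edge $e=(w,w')$ and a set $T\subseteq\Sigma_2$, define, as in the set cover reduction of [16],
$$U_{e,T}=\{(w,\alpha)\mid\sigma_e(\alpha)\in T\}\ \cup\ \{(w',\beta)\mid\beta\in\Sigma_2\setminus T\}.$$
This is a nonempty set of items with distinct labels. Each edge $e$ contributes two kinds of examples.

1. For each of the $k$ items $u$ at its endpoints, all points of $X_{\{u\}}$, labelled $-1$.
2. For each $T$, the points of $X_{U_{e,T}}$ at which every item of $U_{e,T}$ is on, labelled $+1$, and those at which none is on, labelled $-1$. Each of these is repeated $4Cg+1$ times.

Both $m$ and $n$ are $N^{1+o(1)}$.

*Satisfiable instances.* Let $\ell$ satisfy every edge, and consider the DNF "some item $(w,\ell(w))$ is on". Every $U_{e,T}$ contains one of these items, so the DNF makes no errors of the second kind. For each edge it errs only within two of the sets $X_{\{u\}}$. Hence $\mathrm{opt}_d\le2g|E|$.

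*Unsatisfiable instances.* Suppose that some $h\in\mathrm{Pol}^{d+1}$ has $\mathrm{err}(h)\le2Cg|E|$. Call an edge *good* if its examples contain at most $4Cg$ errors. At least half the edges are good, and good edges have no errors of the second kind.

Call an item $u$ *marked* if $h$ has positive mean on $X_{\{u\}}$. By (6), $h$ then errs on at least $\kappa g$ points of that set. A good edge therefore has at most $4C/\kappa$ marked items at its endpoints.

Fix a good edge $e=(w,w')$, and let $T$ be the set of labels $\beta$ for which $(w',\beta)$ is marked. Restrict $h$ to $X_{U_{e,T}}$ and average over the shared bits of the labels that do not occur in $U_{e,T}$. The result is a polynomial $p$ in the blocks of $U_{e,T}$ that satisfies the assumptions of Lemma 6(b). Moreover, $\mathbf E_{\nu_u}p$ is exactly the mean of $h$ on $X_{\{u\}}$.

Thus $U_{e,T}$ contains a marked item. By the choice of $T$, it has the form $(w,\alpha)$, and $(w',\sigma_e(\alpha))$ is marked too.

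Now give each vertex, independently, a uniformly random marked label, or an arbitrary label if it has none. Each good edge is satisfied with probability at least $(\kappa/4C)^2$. The expected fraction of satisfied edges exceeds $\eta$, a contradiction.

An algorithm as in the theorem would therefore decide 3-SAT, by comparing $\mathrm{err}(h)$ with $2Cg|E|$, in time $\exp(N^{\gamma+o(1)})$. By the sparsification lemma [12], this contradicts ETH. ■

## 5 Summary and Discussion

Table 1 collects the bounds for DNF. All upper bounds are unconditional.

Table 1: The exponent of $m$ in the time needed to match the best DNF of width $d$.

| Degree $D$ | Upper bound on $\theta$ | Lower bound on $\theta$ | Assumption for lower bound |
|---|---|---|---|
| $d$ | $1$ | $1$ | ETH |
| $d+1$, with $d\ge2$ | $1$ | $1$ | ETH |
| $jd$ | $1/j$ | $1/j$ | Hypothesis R |
| any $D\ge d$ | $1/\lfloor D/d\rfloor$ | $d/D$ | Hypothesis R |

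For disjunctions of literals, Hypothesis R thus gives the complete answer $\theta(1,D)=1/D$.

**Size of reductions** Theorem 2 also constrains hardness proofs, much as the subexponential algorithm of [1] does for unique games. Under ETH, any polynomial-time reduction from 3-SAT on $N$ variables to $\mathrm{FIT}(1,D)$ must produce at least $N^{D-o(1)}$ examples on infinitely many inputs. Reductions of nearly linear size, such as those in Theorem 5, cannot reach degree $2d$.

**Conclusion** Under Hypothesis R, multiplying the degree of the kernel by $j$ replaces $m$ by $m^{1/j}$ in the exponent of the training time, and no smaller power is possible. Two questions remain open. The first is the exact exponent when $D>d+1$ is not a multiple of $d$, where our bounds differ by a factor of less than two. The second is whether degree $O(d\log m/\log\log m)$, which we achieve in quasi-polynomial time, can be achieved in polynomial time.
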